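# P-PFC: A Perturbation Feedback Control Approach for Small-Noise Problems with Partially Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The T-PFC theorem of Parunandi and Chakravorty states that a deterministic optimal trajectory, tracked by a suitable linear feedback, is near-optimal to third order in the noise level $\epsilon$ when the state is fully observed. We remove the hypothesis of full observation and obtain the exact loss at every order. We consider smooth, unconstrained, control-affine systems in discrete time over a finite horizon, with standard growth conditions, full-rank additive Gaussian noise and a unique nondegenerate deterministic optimum. Each input channel may have its own observations, provided that it remembers them and that the information pattern is partially nested for the *linearized* system. For every $k$ we construct a polynomial feedback of degree $k$, with an energy cutoff, whose excess cost over the best measurable policy with the same information is $\kappa_k\epsilon^{2k+2}+O(\epsilon^{2k+5/2})$. We identify $\kappa_k$ and the smallest constant attainable at degree $k$. The bounds are uniform in the time step if the nondegeneracy is. In particular, the T-PFC gains combined with a linearized Kalman filter are within $O(\epsilon^4)$ of the optimal output feedback. Examples show that the exponents are sharp and that nestedness cannot be dropped.

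## I. INTRODUCTION

A robot seldom measures its whole state, and the members of a robot team seldom share all of their measurements. An optimal policy must then do more than regulate. It may move in order to learn the state, or in order to signal to another agent. Computing such a policy is generally out of reach. A common substitute is to plan a noise-free trajectory and track it with a feedback designed for the linearized system.

Parunandi and Chakravorty [1] justify this design for fully observed systems, with a loss of $O(\epsilon^3)$, and leave partial observation to future work. Their argument expands a cost-to-go that is a function of the state. No such function is available under partial or decentralized information.

We work with smooth unconstrained systems having full-rank Gaussian noise, a unique nondegenerate optimal trajectory, perfect recall and a partially nested linearization (Assumptions 1–3). Our contributions are:

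(a) a decoupling principle in which the nominal plan ignores the noise and the sensors, and every feedback correction solves one linear-quadratic problem with a different forcing term;

(b) a proof that the resulting controller of degree $k$ loses $O(\epsilon^{2k+2})$ against all measurable policies, with the exact leading constant and a matching lower bound at that degree;

(c) closed-form examples showing that each exponent is attained, and that without nestedness every affine law can lose order $\epsilon^2$.

## II. RELATED WORK

For fully observed problems, small-noise expansions go back to Fleming [2] and were developed to all orders by Fleming and Souganidis [3]. The third order of [1] has since been raised to the fourth. Mohamed et al. [4] give $O(\epsilon^4)$ for deterministic replanning and observe that the $\epsilon^2$ cost depends only on the nominal control and the linear gain. Messerer et al. [5] prove fourth-order suboptimality of nominal MPC in discrete time. Holland [6] treats open-loop control. We do not claim the fully observed exponent as new.

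Under partial observation, tracking a nominal trajectory with an LQG controller is classical [7]. The closest decoupling result is T-LQG [8], which shows that the first-order cost error has zero mean. Houska et al. [9] approximate the second-order loss relative to a controller that knows the state and all future disturbances. Berret and Jean [10] optimize within a class of affine laws by statistical linearization. Bozkurt et al. [11] give general suboptimality bounds for certainty equivalence. Kurisaki [12] expands the nonlinear filter using cumulants. We know of no earlier bound of fourth or higher order against the optimal partially observed or decentralized policy for this class of systems.

Several of our tools are borrowed. Partial nestedness, and the removal of known inputs from the observations, are due to Ho and Chu [13], who treat linear systems. Reduction to a static problem by a change of measure is due to Witsenhausen [14]. Solving for a feedback one degree at a time follows Al'brekht [15]. Example C adapts Witsenhausen's counterexample [16]. Our addition is to apply the first reduction to the linear part of the system and the second to the nonlinear remainder, and then to show that the resulting nonconvex problem is minimized globally, to every order, by its formal critical point.

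## III. PROBLEM FORMULATION AND PRELIMINARIES

### A. System description

Let $h=T/N$ be the time step. The state $x_t\in\mathbb R^{n_x}$ and the control $u_t\in\mathbb R^{n_u}$ obey

$$x_{t+1}=x_t+hF(x_t,u_t)+\epsilon w_t,\qquad F(x,u)=f(x)+g(x)u,\tag{1}$$

for $0\le t<N$, with $x_0=\bar x_0+\epsilon\xi_0$. The variables $w_t\sim\mathcal N(0,hI)$ and $\xi_0\sim\mathcal N(0,\Sigma_0)$ are independent, and $\Sigma_0\succeq0$. The model of [1] has $\Sigma_0=0$.

At time $t$, input channel $i$ knows $y_t^i=O_t^ix$. Here $x=(x_0,\dots,x_N)$, and the matrix $O^i_t$ reads only $x_0,\dots,x_t$. A noisy nonlinear sensor $y_{t+1}=y_t+h\psi(x_t)+\epsilon v_t$ is included by appending $y$ to the state and observing only those coordinates.

### B. Stochastic optimal control problem

A policy $\pi$ is a family of Borel maps $u^i_t=\pi^i_t(y^i_t)$. Set

$$\mathcal C=\varphi(x_N)+h\sum_{t<N}\Big(l(x_t)+\tfrac12u_t^\top Ru_t\Big),\qquad J^\epsilon(\pi)=\text{expectation of }\mathcal C,\qquad V^\epsilon=\inf_\pi J^\epsilon(\pi).$$

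The *loss* of $\pi$ is $J^\epsilon(\pi)-V^\epsilon$.

**Assumption 1.** The functions $f,g,l,\varphi$ are smooth, $f$ and $g$ are Lipschitz, and $g$ is bounded. The costs $l,\varphi$ are nonnegative with polynomial growth, and $R\succ0$.

### C. Definitions

For sequences, put $\langle a,a'\rangle=h\sum_t a_t\cdot a'_t$, with norm $\|a\|$. Let $\|a\|_t$ be this norm restricted to times $s\le t$, and let $|z|_\infty=\max_t|z_t|$. Write $J^0(u)$ for the noise-free cost of a control sequence.

**Assumption 2.** There are $\bar u$ and $\mu>0$ such that $J^0(u)-J^0(\bar u)\ge\mu\min(\|u-\bar u\|^2,1)$ for all $u$.

For fixed $N$, this says that $\bar u$ is the unique global minimizer and has a nonsingular Hessian. Let $\bar x$ be its trajectory and $\bar J=J^0(\bar u)$. Define

$$A_t=I+h\,\partial_xF(\bar x_t,\bar u_t),\quad B_t=g(\bar x_t),\quad G_N=\nabla\varphi(\bar x_N),\quad G_t=h\nabla l(\bar x_t)+A_t^\top G_{t+1}.$$

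Optimality gives $R\bar u_t+B_t^\top G_{t+1}=0$. The linear response $\Gamma a$ to an input $a$ is given by $(\Gamma a)_0=0$ and $(\Gamma a)_{t+1}=A_t(\Gamma a)_t+hB_ta_t$.

Let $e_s^j$ be the unit input in channel $j$ at time $s$. Write $O\sqsubseteq O'$ if the rows of $O$ lie in the row space of $O'$.

**Assumption 3.**

(a) *Perfect recall:* $O_t^i\sqsubseteq O_{t+1}^i$.

(b) *Partially nested linearization:* if $O^i_t\Gamma e^j_s\ne0$, then $O_s^j\sqsubseteq O_t^i$.

When all channels have the same information, (b) follows from (a). This covers state feedback and noisy, delayed or intermittent output feedback. For a team, (b) restricts only first-order influence. Agents may affect one another's observations through nonlinear terms without communicating.

**Constants.** The letter $C$ denotes a constant depending only on the order of expansion, the dimensions, $\mu$, and upper bounds for the following: $T$, $|\bar x_0|$, $|\Sigma_0|$, $|R^{\pm1}|$, the constants in Assumption 1, and the derivatives of the data on bounded sets. It never depends on $N$, $\epsilon$, the matrices $O_t^i$ or the policy.

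For example, $\bar J\le J^0(0)$ bounds $\|\bar u\|$. Gronwall's inequality and the optimality condition then give $|\bar x|_\infty,|G|_\infty,|\bar u|_\infty\le C$ and $|\Gamma a|_\infty\le C\|a\|$. A quantity is *negligible* if it is $O(\epsilon^p)$ for every $p$, with the same uniformity.

### D. Reduction to a static problem

Let $z=(x-\bar x)/\epsilon$, $a=(u-\bar u)/\epsilon$ and $H_t(x,u)=l(x)+\frac12u^\top Ru+G_{t+1}\cdot F(x,u)$. With bars denoting nominal values, define $c_\epsilon(z,a)$ and $b_t=b_{\epsilon,t}(z_t,a_t)$ by

$$\epsilon^2c_\epsilon=h\sum_t\big[H_t(x_t,u_t)-\bar H_t-\epsilon\nabla_x\bar H_t\cdot z_t\big]+\varphi(x_N)-\bar\varphi-\epsilon G_N\cdot z_N,$$

$$b_t=\epsilon^{-1}\big[F(x_t,u_t)-\bar F_t\big]-\partial_x\bar F_t\,z_t-B_ta_t .$$

Since $h\nabla_x\bar H_t=G_t-G_{t+1}$, summation by parts along (1) gives

$$\mathcal C=\bar J+\epsilon\zeta+\epsilon^2c_\epsilon(z,a),\qquad\zeta=G_0\cdot\xi_0+\sum_tG_{t+1}\cdot w_t.\tag{2}$$

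Taylor's formula with integral remainder, together with $\nabla_u\bar H_t=0$, gives

$$\begin{aligned}b_t&=\epsilon\big(p_t(\epsilon z_t)[z_t,z_t]+\tilde p_t(\epsilon z_t)[z_t,a_t]\big),\\ c_\epsilon&=h\sum_t\Big(r_t(\epsilon z_t)[z_t,z_t]+\tilde r_t(\epsilon z_t)[z_t,a_t]+\tfrac12a_t^\top Ra_t\Big)+r_N(\epsilon z_N)[z_N,z_N].\end{aligned}\tag{3}$$

The bilinear coefficients are smooth, with locally bounded derivatives uniformly in $t$ and $N$. Thus $b$ and $c_\epsilon$ extend smoothly to $\epsilon=0$, where $b$ vanishes and $c_0$ is quadratic. Define the symmetric operator $\mathcal H$ by $c_0(\Gamma a,a)=\frac12\langle a,\mathcal Ha\rangle$. Applying (2) without noise and letting $\epsilon\to0$ in Assumption 2 yields

$$2\mu\|a\|^2\le\langle a,\mathcal Ha\rangle\le C\|a\|^2.\tag{4}$$

The *purified state* $\xi=z-\Gamma a$ satisfies

$$\xi_{t+1}=A_t\xi_t+\beta_t,\qquad\beta_t=w_t+hb_t.$$

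The *purified observations* are $\eta_t^i=O_t^i\xi$. Put $\omega=(\xi_0,\beta)$ and $\mathcal F_t=\sigma(\xi_0,\beta_0,\dots,\beta_{t-1})$.

The symbols $\mathbb P,\mathbb E$ refer to the Gaussian reference law, under which $\omega$ is distributed as $(\xi_0,w)$. We regard $b$ and $c_\epsilon$ as functions of $(\omega,a)$ through $z=\xi+\Gamma a$, and set

$$U_\epsilon(a)=\sum_tb_t\cdot\beta_t-\tfrac12\|b\|^2,\qquad\Phi_\epsilon(a)=e^{U_\epsilon(a)}c_\epsilon(a).$$

**Lemma 1.** Policies correspond bijectively to families in which each $a^i_t$ is a Borel function of $\eta^i_t$. Affine policies correspond to affine families. The closed-loop law of $\omega$ is $\mathbb P^a=e^{U_\epsilon(a)}\mathbb P$, and

$$J^\epsilon=\bar J+\epsilon^2\mathcal J(a),\qquad\mathcal J(a):=\mathbb E^ac_\epsilon=\mathbb E\,\Phi_\epsilon(a).$$

*Proof.* We have $O^i_tz=\eta^i_t+\sum_{s<t,\,j}(O^i_t\Gamma e_s^j)a_s^j$. For each nonzero term, Assumption 3(b) shows that $O_t^iz$ determines $O_s^jz$ and that $\eta^i_t$ determines $\eta_s^j$. Hence, by induction on $t$, a policy given in either form makes each of $O_t^iz$ and $\eta^i_t$ a Borel function of the other. These functions are affine when the policy is.

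In closed loop, $\beta_t$ has law $\mathcal N(hb_t,hI)$ given $\mathcal F_t$. Multiplying the conditional likelihood ratios gives $e^{U_\epsilon}$. Finally, $\zeta$ has zero mean in (2). ∎

Let $\mathcal A$ be the Hilbert space of such families with $\mathbb E\|a\|^2<\infty$. The orthogonal projection onto it is $(\Pi a)^i_t=\mathbb E[a_t^i\mid\eta_t^i]$. Put

$$Q(a)=\tfrac12\,\mathbb E\langle a,\mathcal Ha\rangle.$$

By (4), $\Pi\mathcal H$ is invertible on $\mathcal A$.

The *cutoff* $[a]_r$ acts on each channel separately. It follows $a^i$ until $\|a^i\|_t$ would exceed $r$, scales that input so that the norm equals $r$, and is zero afterwards. It is a policy by Assumption 3(a), and $\|[a]^i_r\|=\min(\|a^i\|,r)$.

We use the following standard facts.

- **(F1)** [17] $L^2(\mathbb P)$ is the orthogonal sum of the Wiener chaoses, the $j$-th being spanned by the Hermite polynomials of degree $j$. Conditioning on a linear function of $\omega$ preserves each chaos. Hence so does $(\Pi\mathcal H)^{-1}$, and $Q$ is additive over chaoses.
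- **(F2)** [17] A polynomial $X$ in $\omega$ of degree at most $j$ satisfies $\|X\|_{L^p}\le(p-1)^{j/2}\|X\|_{L^2}$ for $p\ge2$. By Minkowski's inequality this holds for Euclidean-valued $X$. It implies $\mathbb P(|X|>s\|X\|_{L^2})\le C\exp(-s^{2/j}/C)$.
- **(F3)** [18] For adapted $v$ and $p\ge1$, $\mathbb E|\sum_t v_t\cdot\beta_t|^p\le C_p\mathbb E\|v\|^p$. This is the Burkholder–Davis–Gundy inequality for a step integrand. Also, $\max_t|\sum_{s<t}\beta_s|$, and therefore $|\xi|_\infty$, has Gaussian tails uniformly in $N$.
- **(F4)** [19] The joint cumulant of $\nu$ monomials in centered Gaussian variables is a sum of products of covariances. The sum runs over the pairings of their factors that connect all $\nu$ monomials.

## IV. A NEAR-OPTIMAL DECOUPLING PRINCIPLE

Assumptions 1–3 hold throughout this section. The argument has three parts.

- *Decoupling:* we solve the optimality condition as a formal power series in $\epsilon$.
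- *Step A:* we show that, where the scaled control is moderate, the cost is almost a positive quadratic form centered at that series.
- *Step B:* we show that large probing or signaling inputs cost more than they can gain.

Let $\nabla$ be the gradient in $a$, for the inner product $\langle\cdot,\cdot\rangle$, with $\omega$ fixed. Let $[\epsilon^p]$ extract a Taylor coefficient. Define recursively, for $j\ge1$,

$$\sigma_j=[\epsilon^{j-1}]\,\nabla\Phi_\epsilon\Big(\sum_{m<j}\epsilon^{m-1}\alpha_m\Big),\qquad\alpha_j=-(\Pi\mathcal H)^{-1}\Pi\sigma_j.\tag{5}$$

Each $\sigma_j$ is a polynomial in $\omega$, determined by derivatives of the data along the nominal trajectory. The Hessian of $\Phi_0$ is $\mathcal H$, so (5) is equivalent to

$$\Pi\nabla\Phi_\epsilon\Big(\sum_{j\ge1}\epsilon^{j-1}\alpha_j\Big)=0\quad\text{as a formal power series.}\tag{6}$$

**Proposition 1 (Decoupling).** Each $\alpha_j$ is a polynomial of degree at most $j$ in the purified observations. It satisfies $\alpha_j(-\omega)=(-1)^j\alpha_j(\omega)$ and $\mathbb E\|\alpha_j\|^2\le C$.

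If all channels have the same information, then $u=\bar u+\epsilon\alpha_1$ is the law $u_t=\bar u_t+K_t\widehat{\delta x}_t$. Here $\widehat{\delta x}_t$ is the Kalman estimate of $x_t-\bar x_t$ in the linearized model, $P_N=\nabla^2\varphi(\bar x_N)$, and

$$\begin{gathered}S_t=R+hB_t^\top P_{t+1}B_t,\qquad K_t=-S_t^{-1}\big(B_t^\top P_{t+1}A_t+\nabla^2_{ux}\bar H_t\big),\\P_t=h\nabla_{xx}^2\bar H_t+A_t^\top P_{t+1}A_t-hK_t^\top S_tK_t .\end{gathered}\tag{7}$$

The proof is in the Appendix. Equations (7) are the T-PFC gain equations of [1].

Let $\mathcal P_k$ consist of the policies $[a]_{1/\epsilon}$, where $a\in\mathcal A$ is any polynomial of degree at most $k$. The coefficients may depend on $\epsilon$ arbitrarily. The cutoff only enforces $\|u^i-\bar u^i\|\le1$. The **P-PFC law** $\pi_k\in\mathcal P_k$ is

$$u=\bar u+\sum_{j\le k}\epsilon^j\alpha_j,$$

with this cutoff. Let $\alpha_j^{\rm top}$ denote the component of $\alpha_j$ in the $j$-th chaos.

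**Theorem 1.** Let Assumptions 1–3 hold and let $k\ge1$. There are $C,\epsilon_0>0$, independent of $N$ and of the information pattern, such that for $0<\epsilon\le\epsilon_0$,

$$\big|J^\epsilon(\pi_k)-V^\epsilon-\epsilon^{2k+2}Q(\alpha_{k+1})\big|\le C\epsilon^{2k+5/2},\tag{8}$$

$$\Big|\inf_{\pi\in\mathcal P_k}J^\epsilon(\pi)-V^\epsilon-\epsilon^{2k+2}Q(\alpha^{\rm top}_{k+1})\Big|\le C\epsilon^{2k+5/2}.\tag{9}$$

Both leading constants are at most $C$. For $k=1$, both statements also hold without the cutoff.

For the proof, fix

$$n=2k+2,\qquad\hat a(\lambda)=\sum_{j\le n}\lambda^{j-1}\alpha_j,\qquad\hat a=\hat a(\epsilon),\qquad M=\exp\sqrt{\log(1/\epsilon)}.$$

For every $\delta>0$, we have $\epsilon^\delta M^C\to0$, and $\exp(-M^\delta)$ is negligible. We take $\epsilon$ small and absorb constant factors into $M^C$. Given any policy $a$, let

$$\Lambda=\big\{\max_i\|a^i\|>M^2\big\},\qquad Q^\circ(a)=\tfrac12\,\mathbb E\big[1_{\Lambda^c}\langle a-\hat a,\mathcal H(a-\hat a)\rangle\big].$$

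We use two technical estimates, Lemmas 2 and 3 of the Appendix.

### Step A: moderate controls

**Proposition 2.** There is a number $v_\epsilon$ such that every policy satisfies

$$\big|\mathbb E^a[1_{\Lambda^c}c_\epsilon]-v_\epsilon-Q^\circ(a)\big|\le\sqrt\epsilon\,Q^\circ(a)+CM^3\,\mathbb P(\Lambda)+C\epsilon^{n-1}.\tag{10}$$

Moreover, $\frac12\mathbb P(\Lambda)\le\mathbb P^a(\Lambda)\le2\mathbb P(\Lambda)$ up to negligible terms.

*Proof.* Put $a'=[a]_{M^2}$ and $d=a'-\hat a$. Then $d\in\mathcal A$, and $a'=a$ off $\Lambda$. For a function $Y$ of the control, write $\Delta Y=Y(a')-Y(\hat a)$, and write $\dot Y$ for its derivative at $\hat a$ in the direction $d$.

**1. Localization.** Let $\chi_t$ be the indicator of the event

$$\max_{s\le t}|\xi_s|+\sum_{j\le n}\|\alpha_j\|_t\le M.$$

It is adapted and nonincreasing. By Proposition 1, (F2) and (F3), $\mathbb P(\chi_N=0)$ is negligible. Define

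$$v_\epsilon=\mathbb E[\chi_N\Phi_\epsilon(\hat a)],$$

which does not depend on $a$.

Let $W$ be $U$ with $b_t$ replaced by $\chi_tb_t$, so that $W=U$ when $\chi_N=1$. Up to the last time at which $\chi_t=1$, the sequences $\xi$, $a'$, $d$ and $\hat a(\lambda)$, $0\le\lambda\le\epsilon$, have size $O(M^2)$. Lemma 2(a) therefore gives $\|\chi b_\lambda\|\le\epsilon M^C\le1$ at the controls $a'$ and $\hat a(\lambda)$. At each of them,

$$\mathbb Ee^{W}=1,\qquad\mathbb Ee^{2W}\le e.\tag{11}$$

The same lemma gives

$$\|\chi\Delta b\|+\|\chi\dot b\|\le\epsilon M^C\min(\|d\|,1),\qquad\|\chi(\Delta b-\dot b)\|\le\epsilon M^C\|d\|^2.\tag{12}$$

With $b$ evaluated at $\hat a$, we have

$$\Delta W=\sum_t\chi_t\Delta b_t\cdot\beta_t-\langle\chi b,\Delta b\rangle-\tfrac12\|\chi\Delta b\|^2,\qquad\dot W=\sum_t\chi_t\dot b_t\cdot\beta_t-\langle\chi b,\dot b\rangle.$$

Hence (F3) and (12) imply

$$\mathbb E(\Delta W)^2\le\epsilon^2M^C\,\mathbb E\|d\|^2,\qquad\mathbb E|\Delta W-\dot W|\le\epsilon M^C\,\mathbb E\|d\|^2.\tag{13}$$

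Let $\mathcal G$ be the event that $\chi_N=1$ and that $|W(\hat a)|$, $|W(a')|$ and $|\dot W|$ are all at most $\epsilon^{3/4}$. By (F3), these three variables have $L^p$ norms at most $C_p\epsilon M^C$ for every $p$. So $\mathbb P(\mathcal G^c)$ is negligible. By (11) and Cauchy–Schwarz, so is

$$\mathbb P^{a'}(\mathcal G^c)=1-\mathbb E[1_{\mathcal G}e^{W(a')}]=\mathbb E[1_{\mathcal G^c}e^{W(a')}].$$

The laws $\mathbb P^a$ and $\mathbb P^{a'}$ agree on $\Lambda^c$, so they give $\Lambda$ the same mass. The density of $\mathbb P^{a'}$ lies in $[\frac12,2]$ on $\mathcal G$. This proves the last assertion of the proposition.

**2. The first variation.** Hold $d$ and $\chi$ fixed, and let $\Psi(\lambda)=\langle\nabla\Phi_\lambda(\hat a(\lambda)),d\rangle$. Since $d\in\mathcal A$, equation (6) shows that the Taylor coefficients of $\Psi$ of order less than $n$ have zero mean. By Lemma 2(b), their $L^2$ norms are $O(M^2)$. Their means after multiplication by $\chi_N$ are therefore negligible.

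On $\{\chi_N=1\}$, the derivative $\Psi^{(n)}(\lambda)$ is $e^W$ times a sum of a bounded number of products. By Lemma 2(a), each factor is either bounded by $M^C$, or has the form $\sum_t\chi_tv_t\cdot\beta_t$ with $v$ adapted and $\|\chi v\|\le M^C$. Hölder's inequality, (F3) and (11) give $\mathbb E[\chi_N|\Psi^{(n)}(\lambda)|]\le M^C$ for $0\le\lambda\le\epsilon$. Taylor's formula with integral remainder now yields

$$|\mathbb E[\chi_N\dot\Phi]|\le C\epsilon^{n-1}.$$

The same bounds show that $\chi_N\Phi(\hat a)$ and $\chi_N\dot\Phi$ have $L^2$ norms at most $M^C$. Consequently,

$$v_\epsilon=\mathbb E\big[1_{\mathcal G}(\Phi(\hat a)+\dot\Phi)\big]+O(\epsilon^{n-1}).\tag{14}$$

**3. The second variation.** On $\mathcal G$ there is the identity

$$\Delta\Phi-\dot\Phi=e^{W(\hat a)}\Big[(\Delta c-\dot c)+(e^{\Delta W}-1)\Delta c+c(\hat a)(e^{\Delta W}-1-\Delta W)+c(\hat a)(\Delta W-\dot W)\Big].$$

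On this event $e^{W(\hat a)}=1+O(\epsilon^{3/4})$ and $|\Delta W|\le1$. Lemma 2(a) also gives

$$\big|\Delta c-\dot c-\tfrac12\langle d,\mathcal Hd\rangle\big|\le\epsilon M^C\|d\|^2,\quad|\Delta c|\le M^C\|d\|,\quad|c(\hat a)|\le CM^2,\quad|\dot c|\le CM^3.$$

We bound the last three terms of the identity by (13), using Cauchy–Schwarz for the term containing $\Delta c$. This gives

$$\mathbb E\Big[1_{\mathcal G}\big|\Delta\Phi-\dot\Phi-\tfrac12\langle d,\mathcal Hd\rangle\big|\Big]\le C\epsilon^{3/4}\,\mathbb E\|d\|^2.\tag{15}$$

Since $\dot\Phi=e^{W(\hat a)}(\dot c+c(\hat a)\dot W)$ on $\mathcal G$, we also have

$$|\Phi(\hat a)+\dot\Phi|\le CM^3\quad\text{on }\mathcal G.\tag{16}$$

**4. Conclusion.** Lemma 3 gives $\mathbb E^{a'}c_\epsilon^2\le C\epsilon^{-4}$, and $\mathbb P^{a'}(\mathcal G^c)$ is negligible. Hence $\mathbb E^a[1_{\Lambda^c}c_\epsilon]$ differs negligibly from $\mathbb E[1_{\mathcal G\setminus\Lambda}\Phi(a')]$. Subtracting (14),

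$$\mathbb E^a[1_{\Lambda^c}c_\epsilon]-v_\epsilon=\mathbb E\big[1_{\mathcal G\setminus\Lambda}(\Delta\Phi-\dot\Phi)\big]-\mathbb E\big[1_{\mathcal G\cap\Lambda}(\Phi(\hat a)+\dot\Phi)\big]+O(\epsilon^{n-1}).$$

By (16), the second expectation is $O(M^3\mathbb P(\Lambda))$. By (15), the first is $Q^\circ(a)+O(\epsilon^{3/4}\mathbb E\|d\|^2)$, up to a negligible term. Finally, (4) gives $\mathbb E\|d\|^2\le Q^\circ(a)/\mu+CM^4\mathbb P(\Lambda)$, again up to a negligible term. These bounds prove (10). ∎

### Step B: large controls

The error in (10) is of order $M^3$ per unit probability of $\Lambda$. We now show that the cost paid on $\Lambda$ is of order at least $M^4$.

**Proposition 3.** Every policy satisfies $\mathbb E^a[1_\Lambda c_\epsilon]\ge C^{-1}M^4\,\mathbb P^a(\Lambda)$, up to a negligible term.

*Proof.* Let

$$\Xi=|\xi_0|+\max_t\Big|\sum_{s<t}w_s\Big|+|\zeta|.\tag{17}$$

Under $\mathbb P^a$, this variable has Gaussian tails, uniformly in $N$ and $a$. Since $\mathcal C\ge0$, identity (2) gives $c_\epsilon\ge-C\epsilon^{-2}(1+\Xi)$. The event $\{\Xi>M\}$ can thus lower the expectation only negligibly. It suffices to prove $c_\epsilon\ge M^4/C$ on each path with $\Xi\le M$ and $\|a\|>M^2$.

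Choose $C_1\ge1$ so that $\|u-\bar u\|\ge C_1$ forces the control cost to exceed $\bar J+2$. If $\epsilon\|a\|\ge C_1$, then (2) gives $c_\epsilon\ge\epsilon^{-2}\ge M^4$.

Otherwise, let $z^\circ$ be the scaled noise-free trajectory produced by the same realized control sequence. Assumption 2 and (2) give $c_\epsilon(z^\circ,a)\ge\mu\|a\|^2/C_1^2$.

The map $F(\cdot,u_t)$ has Lipschitz constant $C(1+|u_t|)$, and $h\sum_t|u_t|\le C$. Gronwall's inequality gives $|z-z^\circ|_\infty\le CM$ and $|z^\circ|_\infty\le C\|a\|$. In particular, $\epsilon z$ and $\epsilon z^\circ$ stay in a fixed ball. By (3),

$$c_\epsilon(z,a)\ge c_\epsilon(z^\circ,a)-CM\|a\|\ge\frac{\mu\|a\|^2}{2C_1^2}\ge\frac{M^4}{C}.\qquad∎$$

**Proof of Theorem 1.** Adding Propositions 2 and 3 shows that every policy satisfies

$$\mathcal J(a)\ge v_\epsilon+(1-\sqrt\epsilon)\,Q^\circ(a)+\mathbb P(\Lambda)-C\epsilon^{2k+1}.\tag{18}$$

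The policies $a$ and $[a]_{1/\epsilon}$ have the same event $\Lambda$ and agree off it. They therefore have the same $Q^\circ$.

Now let $a\in\mathcal A$ be a polynomial of degree at most $n$ with $\mathbb E\|a\|^2\le C$. By (F2) and Proposition 2, $\Lambda$ is negligible under both the reference law and the closed-loop law. By Lemma 3 and Cauchy–Schwarz, it contributes negligibly to the cost of $[a]_{1/\epsilon}$. Thus (10) gives

$$\mathcal J([a]_{1/\epsilon})=v_\epsilon+\big(1+O(\sqrt\epsilon)\big)\,Q(a-\hat a)+O(\epsilon^{2k+1}).\tag{19}$$

If $a$ is affine, Lemma 3 gives (19) for $a$ itself as well.

Taking $a=\hat a$ in (19), and using (18) for all other policies, we obtain

$$V^\epsilon=\bar J+\epsilon^2v_\epsilon+O(\epsilon^{2k+3}).\tag{20}$$

Put $a_{(k)}=\sum_{j\le k}\epsilon^{j-1}\alpha_j$. Then $Q(a_{(k)}-\hat a)=\epsilon^{2k}Q(\alpha_{k+1})+O(\epsilon^{2k+1})$, so (19) and (20) prove (8). In the same way, the polynomial

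$$a_{(k)}+\epsilon^k\big(\alpha_{k+1}-\alpha_{k+1}^{\rm top}\big),\tag{21}$$

which has degree at most $k$, gives the upper bound in (9).

For the lower bound, let $a\in\mathcal A$ be any polynomial of degree at most $k$, used with or without the cutoff. We may assume that its loss is at most $\epsilon^{2k+2}Q(\alpha^{\rm top}_{k+1})$, since otherwise there is nothing to prove. Then (18) and (20) give $\mathbb P(\Lambda)\le C\epsilon^{2k}$. By (F2) and (4),

$$Q(a-\hat a)-Q^\circ(a)\le C\,\mathbb P(\Lambda)^{1/2}\big(\mathbb E\|a-\hat a\|^4\big)^{1/2}\le C\epsilon\,Q(a-\hat a).$$

Whatever $a$ is, the component of $\hat a-a$ in chaos $k+1$ equals $\epsilon^k\alpha_{k+1}^{\rm top}+O(\epsilon^{k+1})$ in $\mathcal A$. By (F1),

$$Q(a-\hat a)\ge\epsilon^{2k}Q(\alpha_{k+1}^{\rm top})-C\epsilon^{2k+1}.$$

Substituting these two bounds in (18) and using (20) proves (9). The leading constants are bounded by Proposition 1 and (4). ∎

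## V. POLYNOMIAL PERTURBATION FEEDBACK CONTROL (P-PFC)

### A. Nominal trajectory design

Minimize $J^0$ to obtain $(\bar x,\bar u)$, and compute $G_t$ by a backward pass. This step uses neither $\epsilon$ nor the information pattern.

### B. Feedback controller design

Offline, compute $\alpha_1,\dots,\alpha_k$ from (5). Each order requires Gaussian moments of polynomials and one linear solve with the same operator $\Pi\mathcal H$.

Online, channel $i$ does the following at time $t$.

1. It reconstructs the past inputs that enter $O_t^i\Gamma(u-\bar u)$, as Assumption 3(b) permits.
2. It forms $\eta^i_t=\epsilon^{-1}\big(y_t^i-O^i_t\bar x-O^i_t\Gamma(u-\bar u)\big)$.
3. It applies $\bar u^i_t+\sum_{j\le k}\epsilon^j(\alpha_j)^i_t(\eta_t^i)$, subject to the cutoff.

Using (21) instead attains the best constant at degree $k$. For $k=1$, the parity of $\alpha_2$ shows that this adds only the deterministic input $\epsilon^2\mathbb E\alpha_2$.

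**Complexity.** The polynomial $\alpha_j$ has at most $n_uN(1+n_xN)^j$ coefficients. For $k=1$ with common information, the design consists of one Riccati recursion and one Kalman filter.

## VI. EXAMPLE APPLICATIONS AND RESULTS

In all three examples $N=2$, $h=1$, and the nominal state, control and costate are zero.

### A. A nonlinear sensor with a dual effect

Take the state $(p,y)$, with $\Sigma_0=\operatorname{diag}(1,0)$ and

$$p_{t+1}=p_t+u_t+\epsilon w^p_t,\qquad y_{t+1}=y_t+(1+\gamma u_t)\psi(p_t)+\epsilon w^y_t.$$

The function $\psi$ is smooth, compactly supported and equal to $p+p^{k+1}$ near $0$. Only $y$ is observed, and the cost is $\frac12(u_0^2+u_1^2+p_2^2)$. Assumptions 1–3 hold, and $\mathcal H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

Write $X=\xi^p_0$, $v=\beta_0^y$ and $e=\beta^p_0+\beta_1^p$. The only nonzero purified observation is $\eta=X+v$ at time 1, and $X\mid\eta\sim\mathcal N(\eta/2,1/2)$. We find

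$$\alpha_1=(0,-\eta/4),\qquad\nabla c(\alpha_1)=(X-\eta/4+e,\;X-\eta/2+e).$$

The time-1 factor of $e^U$ integrates to one over $\beta_1^y$ and may be omitted.

For $k=1$, the first coefficient of $U$ is $(X^2+\gamma a_0X)v$. Gaussian integration gives $\Pi\sigma_2=\big(-\frac14-\frac\gamma8,\ \frac{\eta^2}8-\frac34\big)$, and so

$$\alpha_2=\Big(\frac\gamma{12},\ \frac14-\frac\gamma{24}-\frac{\eta^2-2}{16}\Big).$$

The first entry is a probing input. Theorem 1 gives the following losses.

| Controller | Loss |
|---|---|
| T-PFC gains with Kalman filter | $\big(\frac3{32}+\frac{\gamma^2}{192}\big)\epsilon^4+O(\epsilon^{9/2})$ |
| Best affine law | $\frac1{32}\epsilon^4+O(\epsilon^{9/2})$ |
| Quadratic P-PFC | $O(\epsilon^6)$ |

For general $k$, take $\gamma=0$. Then $\alpha_j=0$ for $2\le j\le k$, and

$$(\Pi\sigma_{k+1})_1=\mathbb E\big[(X-\tfrac\eta2)X^{k+1}(\eta-X)\mid\eta\big]=\tfrac k2\big(\tfrac\eta2\big)^{k+1}+\text{terms of lower degree}.$$

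Since $\eta$ has variance 2, $Q(\alpha^{\rm top}_{k+1})=k^2(k+1)!/2^{k+5}>0$. The exponent $2k+2$ is therefore sharp for every $k$.

### B. Full observation

Let $x_{t+1}=x_t+u_t+\epsilon w_t$ be scalar and fully observed, with $x_0=0$, $l=0$ and $R=1$. Let $\varphi$ satisfy Assumption 1 and equal $\frac12x^2+x^{k+2}$ near $0$. Then

$$(\Pi\sigma_{k+1})_1=(k+2)\,\mathbb E\big[(\xi_1/2+\beta_1)^{k+1}\mid\xi_1\big],$$

so $Q(\alpha_{k+1}^{\rm top})=(k+2)^2(k+1)!/4^{k+2}>0$. The exponents are thus sharp in the setting of [1] as well.

### C. A pattern that is not nested

Let $p_{t+1}=p_t+u_t^1+u_t^2+\epsilon w^p_t$ and $s_{t+1}=s_t+\epsilon w^s_t$, with $\Sigma_0=\operatorname{diag}(\nu^6,\nu^2)$ and $\nu\ge1$. The cost is

$$p_2^2+\sum_t\big[\nu^{-4}(u_t^1)^2+\nu^{-6}(u_t^2)^2\big].$$

Channel 1 knows $p_0$ at both times. Channel 2 knows nothing at time 0 and knows $y=p_1+s_1$ at time 1. Only Assumption 3(b) fails. The optimal cost and the best affine cost are both proportional to $\epsilon^2$, so we set $\epsilon=1$.

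Let $u_0^1$ round $p_0$ to the nearest multiple of $\nu^2$. Let $-u_1^2$ be the multiple of $\nu^2$ nearest to $y$, and let the other inputs vanish. The decoding error is at most $2|e|1_{\{|e|\ge\nu^2/2\}}$, where $e\sim\mathcal N(0,\nu^2+2)$. The cost of this policy is therefore bounded independently of $\nu$.

An affine policy with slopes $\lambda_0,\lambda_1$ on $p_0$ and $-\theta$ on $y$ costs at least

$$\nu^2\Big[\theta^2+\lambda_0^2+\lambda_1^2+\big((1-\theta)(1+\lambda_0)+\lambda_1\big)^2\Big]\ge\frac{\nu^2}{16}.$$

Indeed, if all three slopes are at most $\frac14$ in absolute value, the last square is at least $(5/16)^2$. For a large fixed $\nu$, every affine policy therefore loses at least a constant times $\epsilon^2$.

### D. Discussion and comparison

**Comparison with T-PFC.** The setting of [1] is the case of full observation with $k=1$ and $\Sigma_0=0$. There the deterministic cost-to-go $\bar J_t$ is assumed to have uniformly bounded derivatives. Under Assumption 1 and for small $h$, this implies Assumption 2 with $\mu$ independent of $N$.

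To see this, note that the Bellman objective has Hessian in $u$ at least $hR/2$. If $u_t^*(x)$ is its minimizer, telescoping gives

$$J^0(u)-\bar J\ge C^{-1}h\sum_t|u_t-u_t^*(x_t)|^2.$$

The $u$-gradient of the objective at $\bar u_t$ is at most $Ch|x-\bar x_t|$, so $|u^*_t(x)-\bar u_t|\le C|x-\bar x_t|$. Gronwall's inequality then bounds the right side below by $\|u-\bar u\|^2/C$.

The bound stated in [1] is $O(\epsilon^3h)$. For $T\le1$ and $\Sigma_0=0$, replace $(h,f,g,l,u,\epsilon)$ by $(1/N,\,Tf,\,\sqrt Tg,\,Tl,\,\sqrt Tu,\,\sqrt T\epsilon)$. This preserves the problem and the bounds on its data. Theorem 1 then bounds the loss of the linear law by $C\epsilon^4T^2$, which is $O(\epsilon^4h^2)$ for a fixed number of steps.

**Planning for information.** Changing the nominal trajectory to improve estimation, and retuning the gains and a linear filter, still produces an affine policy. By (9), this can reduce the leading constant by at most $Q(\mathbb E\alpha_2)$. It cannot improve the order unless $\alpha_2^{\rm top}=0$.

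**Limitations.** The noise must be additive, Gaussian and of full rank, and sensor noise must scale with the same $\epsilon$. Hard constraints are not treated. The constants may grow with $T$, $k$ and the dimensions, and the proof gives no practically useful value of $\epsilon_0$.

## VII. CONCLUSION

Under Assumptions 1–3, the decoupling of planning from feedback survives partial observation and decentralization. Linear feedback is near-optimal to fourth order, and feedback of degree $k$ to order $2k+2$, against all policies with the same information. One linear-quadratic operator determines the controllers, their losses, and the best constant possible at each degree. Degenerate noise and hard constraints are natural next cases.

## APPENDIX

**Lemma 2.**

(a) Let $\xi,a$ be arbitrary sequences, $\rho=1+|\xi|_\infty+\|a\|$ and $0\le\lambda\le1/\rho$. Let $D$ denote the derivative in $a$, with operator norms induced by $\|\cdot\|$. For all $p,r\ge0$,

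$$\|\partial_\lambda^pD^rb_\lambda\|+\|\partial_\lambda^pD^rc_\lambda\|\le C\rho^{p+2},\qquad\|D^rb_\lambda\|+\|D^r(c_\lambda-c_0)\|\le C\lambda\rho^3,\qquad\|Dc_\lambda\|\le C\rho.$$

The bounds on $b$ remain valid with all norms restricted to times $s\le t$.

(b) Let $a(\lambda)$ be a polynomial in $\lambda$ of fixed degree, with coefficients in $\mathcal A$ whose norms have $p$-th moments at most $C_p$ for all $p$. For $d\in\mathcal A$, each Taylor coefficient at $0$ of $\langle\nabla\Phi_\lambda(a(\lambda)),d\rangle$ has $L^2$ norm at most $C(\mathbb E\|d\|^8)^{1/8}$.

*Proof.* (a) Differentiate (3), noting that $|z|_\infty\le C\rho$, so that $\lambda z$ is bounded. A derivative in $\lambda$ adds at most one factor $z_t$. A derivative in a direction $d$ replaces $z$ by $\Gamma d$, replaces $a$ by $d$, or adds a factor $\lambda\Gamma d$.

Apart from the exact term $\frac12a_t^\top Ra_t$, each resulting term contains at most one factor $a_t$ or $d_t$. We measure that factor in $\|\cdot\|$ and the others in $|\cdot|_\infty$. This gives the first and third bounds. The second follows by integrating the case $p=1$ from $\lambda=0$. The last assertion holds because $b_t$ depends only on data up to time $t$.

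(b) The function equals $e^U(Dc\,d+c\,DU\,d)$, and $U=0$ at $\lambda=0$. Each coefficient is thus a sum of products of coefficients of $U$ and $c$ with exactly one coefficient of $Dc\,d$ or $DU\,d$.

Let $\rho$ be $1+|\xi|_\infty$ plus the norms of the coefficients of $a(\lambda)$. By part (a) at $\lambda=0$ and (F3), the coefficients of $U$ and $c$ have all moments bounded. The factor containing $d$ has $L^4$ norm at most $C(\mathbb E[\rho^C\|d\|^4])^{1/4}$. Hölder's inequality completes the proof. ∎

**Lemma 3.** Suppose that $\epsilon\|a\|\le C$ on every path, or that $a$ is affine with $\mathbb E\|a\|^2\le C$. Then $\mathbb E^ac_\epsilon^2\le C\epsilon^{-4}$.

*Proof.* Assumption 1 gives $|b_t|\le C(|z_t|+|a_t|)$ globally. With $\Xi$ as in (17), Gronwall's inequality gives $|z_t|\le C(\Xi+\|a\|_{t-1})$. By (2) and polynomial growth,

$$\epsilon^2|c_\epsilon|\le C(1+\epsilon\Xi+\epsilon\|a\|)^C.$$

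This settles the first case.

In the affine case, substitute $\beta=w+hb$ to write $a_t=a^\circ_t+h\sum_{s<t}\Theta_{ts}b_s$. Here $\Theta_{ts}$ is the coefficient of $\beta_s$ in $a_t$, and $a^\circ$ is the same affine function evaluated at $(\xi_0,w)$. The numbers $\theta_t^2=h\sum_s|\Theta_{ts}|_F^2$ satisfy $h\sum_t\theta_t^2\le\mathbb E\|a\|^2\le C$. By Cauchy–Schwarz,

$$\|a\|_t^2\le\|a\|_{t-1}^2+2h|a_t^\circ|^2+Ch\theta_t^2\big(\Xi^2+\|a\|_{t-1}^2\big).$$

Gronwall's inequality gives $\|a\|\le C(\|a^\circ\|+\Xi)$. By (F2), the right side has all moments bounded under $\mathbb P^a$. ∎

**Proof of Proposition 1.**

*Degree.* Say that a formal series has *type* $r$ if its $\epsilon^p$ coefficient is a polynomial in $\omega$ of degree at most $p+r$, for every $p$. Suppose that $\deg\alpha_m\le m$ for $m<j$. Evaluate everything below at $\sum_{m<j}\epsilon^{m-1}\alpha_m$, which has type 1.

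Fix $(i,t)$, put $\eta=\eta_t^i$, and let $\partial$ be the derivative in $a_t^i$. By (3), the $\epsilon^p$ coefficients of $b$ and $c$ are homogeneous in $(z,a)$, of degrees $p+1$ and $p+2$ respectively. Therefore $U$ and $c$ have type 2, while $\partial U$ and $\partial c$ have type 1. The series $U$ has no constant term.

Define the formal quotient $\mathsf E[Y]=\mathbb E[e^UY\mid\eta]/\mathbb E[e^U\mid\eta]$. We have

$$\partial U=\sum_{s\ge t}\partial b_s\cdot(\beta_s-hb_s),$$

where $b_s$ and $\partial b_s$ are $\mathcal F_s$-measurable and $\eta$ is $\mathcal F_t$-measurable. The factor $\exp(b_s\cdot\beta_s-h|b_s|^2/2)$ integrates to one over $\beta_s$, and its product with $\beta_s-hb_s$ integrates to zero. Both identities hold as power series in $b_s$. Integrating $\beta_{N-1},\dots,\beta_t$ in turn gives $\mathsf E[\partial U]=0$. Hence

$$\frac{\mathbb E[\partial\Phi\mid\eta]}{\mathbb E[e^U\mid\eta]}=\mathsf E[\partial c]+\mathsf E[c\,\partial U]-\mathsf E[c]\,\mathsf E[\partial U]=\sum_{r\ge0}\frac{\kappa(\partial c,U^{[r]})+\kappa(c,\partial U,U^{[r]})}{r!}.\tag{22}$$

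Here $\kappa$ is the joint cumulant given $\eta$, and $U^{[r]}$ stands for $r$ copies of $U$. The last equality follows by differentiating the formal series $\log\mathbb E[e^{U+sY+s'Y'}\mid\eta]$ in $s$ and $s'$ at zero.

Write $\omega$ as a linear function of $\eta$ plus an independent centered Gaussian vector. Connecting $\nu$ monomials requires at least $\nu-1$ pairs. By (F4), a conditional cumulant of $\nu$ polynomials thus has degree in $\eta$ at most the sum of their degrees minus $2(\nu-1)$. The two cumulants in (22) consequently have types

$$1+2r-2r=1\qquad\text{and}\qquad2+1+2r-2(r+1)=1.$$

By the choice of $\alpha_1,\dots,\alpha_{j-1}$, the numerator on the left of (22) has no terms of order below $\epsilon^{j-1}$. The denominator has constant term 1. The $\epsilon^{j-1}$ coefficient of the numerator therefore equals that of the right side, and has degree at most $j$. So $\deg\Pi\sigma_j\le j$, and (F1) gives $\deg\alpha_j\le j$.

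*Parity.* By (3), $\Phi$ is unchanged when $\epsilon$, $\omega$ and $a$ all change sign. The solution of (6) is unique, so $\alpha_j(-\omega)=(-1)^j\alpha_j(\omega)$.

*Size.* By induction and (F2), Lemma 2(b) applies to $\sigma_j$. Using (4), (5) and (F2),

$$2\mu\,\mathbb E\|\alpha_j\|^2\le-\mathbb E\langle\sigma_j,\alpha_j\rangle\le C\big(\mathbb E\|\alpha_j\|^8\big)^{1/8}\le C\big(\mathbb E\|\alpha_j\|^2\big)^{1/2}.$$

Thus $\mathbb E\|\alpha_j\|^2\le C$.

*The linear term.* We first show that $S_t\succ0$, by backward induction. Take a deterministic input that vanishes before time $t$ and satisfies $a_s=K_s(\Gamma a)_s$ for $s>t$. Completing squares gives $\langle a,\mathcal Ha\rangle=h\,a_t^\top S_ta_t$, so (4) implies $S_t\succ0$.

By (5), $\alpha_1$ minimizes $\mathbb Ec_0(\xi+\Gamma a,a)$ over $\mathcal A$. Completing squares with (7) shows that this quantity is a constant plus

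$$\frac h2\sum_t\mathbb E\big[(a_t-K_tz_t)^\top S_t(a_t-K_tz_t)\big].$$

With common information and perfect recall, $(\Gamma a)_t$ is a function of $\eta_t$. Hence $z_t-\mathbb E[z_t\mid\eta_t]=\xi_t-\mathbb E[\xi_t\mid\eta_t]$ does not depend on $a$. The minimizer is therefore $a_t=K_t\mathbb E[z_t\mid\eta_t]$, which is the stated law. ∎
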